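\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\fit}{\mathrm{fit}}

\title{A Short Proof of an Information-Theoretic Bound\\ on the Expected Risk of Supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi (2024) bounded the expected risk of a softmax classifier by its model risk, a fitting term built from gradients, and a generalization error controlled by the classification uncertainty. We give a short, self-contained proof of this theorem. First, the fitting term is obtained by expanding a square. Then the generalization bound, for which the original proof quotes Pinsker's inequality, is obtained by summing one pointwise inequality. This step uses no total variation distance, reduction to two points, Cauchy--Schwarz inequality or integral representation. Finally, we correct the statement. The printed theorem has an extra factor $1/2$ that its proof does not supply. We show that the version with this factor is false, even under the uniform prior, and that the constant proved here is optimal.
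\end{abstract}

\noindent\textbf{Keywords:} supervised classification, expected risk, Kullback--Leibler divergence, Pinsker's inequality.

\section{Introduction}\label{sec:intro}

A trained classifier involves three distributions: the true distribution $\bar q$ of the data, the empirical distribution $q$ of the sample, and the distribution $p$ predicted by the model. The main theorem of Qi~\cite[Theorem~4]{Qi24} compares the risks under all three. The passage from $p$ to $q$ costs a fitting error, which is bounded in terms of the gradients of the network. The passage from $q$ to $\bar q$ costs a generalization error, whose tail is bounded through the classification uncertainty $C(q)=\frac12\E_{\bar q|q}D_{KL}(q\|\bar q)$.

The first passage is algebra. The analytic content is in the second, where~\cite{Qi24} quotes Pinsker's inequality. Since the theorem in turn implies that inequality for empirical distributions (see Section~\ref{sec:gen}), a complete proof has to do this work somewhere. We do it directly on the loss, in a few lines. The results are as follows.
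\begin{itemize}
\item The whole theorem is proved with one lemma, and that lemma is checked by one differentiation. The only inequalities taken as known are $e^t\ge1+t$ and, for the fitting term, Cauchy--Schwarz for finite sums.
\item The tail bound we prove is $L^2C(q)/\epsilon^2$, where $L$ bounds the loss. It is exactly the bound of~\cite[Theorem~2]{Qi24}. Theorem~4 there restates it as $L^2C(q)/(2\epsilon^2)$, which counts the $1/2$ in the definition of $C(q)$ twice. We do not prove that printed formula: Proposition~\ref{prop:sharp} refutes it and shows that our constant cannot be lowered.
\item The same computation bounds the posterior mean of the expected risk for unbounded losses, such as cross-entropy.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier proofs, and Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:fit} and~\ref{sec:gen} bound the two errors. Section~\ref{sec:risk} deduces the main theorem and settles its constant. Section~\ref{sec:app} treats unbounded losses, and Section~\ref{sec:conclusion} concludes.

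\section{Related Work}\label{sec:related}

Much of the information-theoretic study of generalization follows Russo and Zou~\cite{RZ} and Xu and Raginsky~\cite{XR}, who use the mutual information between the data and the output of an algorithm. Qi~\cite{Qi24} uses the divergence between $q$ and $\bar q$ instead. The decomposition of the risk and the identity~\eqref{eq:FG} below are from that paper, and our Section~\ref{sec:fit} only condenses its argument. The later framework~\cite{Qi26} also quotes Pinsker's inequality as a supporting lemma.

The sharp form of Pinsker's inequality, $D_{KL}(q\|\bar q)\ge\frac12\|q-\bar q\|_1^2$, is due to Csisz\'ar~\cite{Csi}, Kullback~\cite{Kul} and Kemperman~\cite{Kem}. Any of its proofs completes the argument of~\cite{Qi24}. Table~\ref{tab:routes} lists the steps in the shortest routes known to us.

\begin{table}[ht]
\centering
\caption{Steps needed to bound the generalization error by the divergence.}
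\label{tab:routes}
\smallskip
\begin{tabular}{p{0.29\linewidth}p{0.64\linewidth}}
\toprule
Route & Steps\\
\midrule
Two points~\cite[Lemma~11.6.1]{CT} & Pass to the $\ell_1$ distance; apply the log-sum inequality on $\{q>\bar q\}$ and its complement; prove the binary case by calculus.\\[3pt]
Kemperman~\cite{Kem}; see also~\cite{Tsy} & Pass to the $\ell_1$ distance; prove a rational lower bound for $u\log u-u+1$ by calculus; apply a weighted Cauchy--Schwarz inequality.\\[3pt]
Nishiyama--Sason~\cite{NS} & Pass to the $\ell_1$ distance; write $D_{KL}$ as an integral of $\chi^2$-divergences; apply Cauchy--Schwarz; integrate.\\[3pt]
Variational~\cite[Chapter~4]{BLM} & Prove the entropy variational inequality; prove Hoeffding's lemma by differentiating twice, bounding a tilted variance and integrating twice.\\[3pt]
This paper & Differentiate once; apply $e^t\ge1+t$ and sum.\\
\bottomrule
\end{tabular}
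\end{table}

Our Lemma~\ref{lem:scalar} is an inequality of Delyon~\cite{Del}, who used it to prove exponential bounds for sums of dependent variables. Testing the divergence against an exponential is the idea of the variational route, and Agrawal and Horel~\cite{AH} develop this duality for general divergences. The closest earlier proof is Kemperman's. Indeed, optimizing over $s$ in our inequality~\eqref{eq:point} gives his bound
\[
u\log u-u+1\ge\frac{3(u-1)^2}{2(u+2)},
\]
so our argument is a dual form of his. Its advantage is that the dual form can be summed as it stands, with the loss in place of $s$. This removes both the Cauchy--Schwarz step and the passage through the $\ell_1$ distance. We have not seen Delyon's inequality used in this way, and we claim no novelty for the inequalities themselves.

\section{Preliminaries}\label{sec:pre}

We keep the setting of~\cite{Qi24}. The label set $\mathcal Y$ is finite, $\bar q$ is a probability mass function on $\mathcal Z=\mathcal X\times\mathcal Y$, and $q$ is the empirical distribution of $n$ independent draws from $\bar q$. Its marginal and conditional distributions are $q_X$ and $q_{Y|x}$, and $\E_X$ averages over $x\sim q_X$. Logarithms are natural, and $D_{KL}(q\|\bar q)=\sum_z q(z)\log(q(z)/\bar q(z))$, where terms with $q(z)=0$ vanish.

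As in~\cite{Qi24}, the random object is $\bar q$. The symbols $\Pr$ and $\E_{\bar q|q}$ refer to its posterior law given the sample. The prior is arbitrary, and the parameter $\theta\in\mathbb R^m$ may depend on the sample in any way.

The model outputs $f_\theta(x)\in\mathbb R^{\mathcal Y}$ and predicts
\[
p_{Y|x}(y)=\frac{e^{f_\theta(x)_y}}{Z_\theta(x)},\qquad
Z_\theta(x)=\sum_y e^{f_\theta(x)_y},\qquad
p(x,y)=q_X(x)\,p_{Y|x}(y).
\]
For a loss $\ell$, we write $\ell_\theta(x,y)=\ell(f_\theta(x),y)$, and $\ell(f_\theta(x))$ denotes the vector $(\ell_\theta(x,y))_{y\in\mathcal Y}$. The risk under a distribution $\mu$ on $\mathcal Z$ is $R_\ell(f_\theta,\mu)=\E_\mu\ell_\theta$. The choices $\mu=\bar q,\,q,\,p$ give the expected, empirical and model risks.

\begin{definition}[Errors and uncertainty~\cite{Qi24}]
The fitting error, generalization error and classification uncertainty are
\begin{gather*}
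\fit=|R_\ell(f_\theta,p)-R_\ell(f_\theta,q)|,\qquad
\gen=|R_\ell(f_\theta,\bar q)-R_\ell(f_\theta,q)|,\\
C(q)=\tfrac12\,\E_{\bar q|q}D_{KL}(q\|\bar q).
\end{gather*}
\end{definition}

\begin{definition}[Gradient terms~\cite{Qi24}]
With $\|r\times a\|_2^2=\frac12\sum_{i,k}(r_ia_k-r_ka_i)^2$, set
\begin{align*}
F(\theta,q_{Y|x})&=\frac{\|\nabla_\theta D_{KL}(q_{Y|x}\|p_{Y|x})\|_2^2}{\|\nabla_\theta f_\theta(x)\|_F^2},\\
G(\theta,q_{Y|x})&=\frac{\sum_{j=1}^m\|(q_{Y|x}-p_{Y|x})\times\nabla_{\theta_j}f_\theta(x)\|_2^2}{\|\nabla_\theta f_\theta(x)\|_F^2}.
\end{align*}
\end{definition}

We abbreviate these to $F$ and $G$. Their definition presupposes that the Jacobian $\nabla_\theta f_\theta(x)$ exists and is nonzero at each training input.

Except in Section~\ref{sec:app}, $\ell_\theta$ takes values in an interval of length $L$, with $0<L<\infty$. For a nonnegative loss one may take $L=\|\ell_\theta\|_\infty$. This is the case treated in~\cite{Qi24}, whose Lemma~4 requires values in $[0,L]$.

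\section{Bound on Fitting Error}\label{sec:fit}

The sum $F+G$ is the squared length of the prediction residual, and the bound follows from this.

\begin{theorem}[Bound on fitting error]\label{thm:fit}
\[
\fit\le\sqrt{\E_X[F+G]\;\E_X\|\ell(f_\theta(x))\|_2^2}.
\]
\end{theorem}

\begin{proof}
Put $r=q_{Y|x}-p_{Y|x}$ and $a_j=\nabla_{\theta_j}f_\theta(x)$. Up to a term free of $\theta$, the divergence $D_{KL}(q_{Y|x}\|p_{Y|x})$ equals $\log Z_\theta(x)-\langle q_{Y|x},f_\theta(x)\rangle$, so its derivative in $\theta_j$ is $-\langle r,a_j\rangle$. Expanding the square gives $\|r\times a_j\|_2^2=\|r\|_2^2\|a_j\|_2^2-\langle r,a_j\rangle^2$. Hence
\begin{equation}\label{eq:FG}
F+G=\frac{\sum_j\bigl(\langle r,a_j\rangle^2+\|r\times a_j\|_2^2\bigr)}{\sum_j\|a_j\|_2^2}=\|r\|_2^2 .
\end{equation}
Now apply Cauchy--Schwarz to $\fit=|\E_X\langle r,\ell(f_\theta(x))\rangle|$, a finite sum over $(x,y)$ with weights $q_X(x)$.
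\end{proof}

\section{Bound on Generalization Error}\label{sec:gen}

We begin with the only lemma of the paper.

\begin{lemma}[Delyon~\cite{Del}]\label{lem:scalar}
For every real $s$, we have $1+s+s^2/3\ge e^{s-s^2/6}$.
\end{lemma}

\begin{proof}
The function $(1+s+s^2/3)\,e^{s^2/6-s}$ has derivative $\frac19s^3e^{s^2/6-s}$. So its minimum is at $s=0$, where it equals $1$.
\end{proof}

\begin{theorem}[Bound on generalization error]\label{thm:gen}
For every $\bar q$, we have $\gen^2\le\frac{L^2}{2}D_{KL}(q\|\bar q)$. Consequently, for every $\epsilon>0$,
\[
\Pr(\gen\ge\epsilon)\le\frac{L^2\,\E_{\bar q|q}D_{KL}(q\|\bar q)}{2\epsilon^2}=\frac{L^2C(q)}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
For the first claim we may assume that the divergence is finite. Let $s:\mathcal Z\to\mathbb R$ satisfy $\E_{\bar q}s^2<\infty$. At every point of $\mathcal Z$,
\begin{equation}\label{eq:point}
\bar q\,\Bigl(1+s+\frac{s^2}{3}\Bigr)\;\ge\;\bar q\,e^{s-s^2/6}\;\ge\;q\,\Bigl(1+s-\frac{s^2}{6}-\log\frac q{\bar q}\Bigr).
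\end{equation}
The first step is Lemma~\ref{lem:scalar}. The second is $qe^t\ge q(1+t)$ with $t=s-s^2/6-\log(q/\bar q)$, and it is trivial where $q=0$. Summing over $\mathcal Z$ gives
\begin{equation}\label{eq:sum}
D_{KL}(q\|\bar q)\;\ge\;\E_qs-\E_{\bar q}s-\tfrac16\E_qs^2-\tfrac13\E_{\bar q}s^2 .
\end{equation}
Write $\ell_\theta=c+\frac L2h$ with $c$ constant and $|h|\le1$. Put $\delta=\E_qh-\E_{\bar q}h$, so that $\gen=\frac L2|\delta|$. The choice $s=\delta h$ yields
\[
D_{KL}(q\|\bar q)\ge\delta^2-\frac{\delta^2}6-\frac{\delta^2}3=\frac{\delta^2}2=\frac{2\,\gen^2}{L^2}.
\]
For the second claim, apply $\E_{\bar q|q}$ to $\epsilon^2\,\mathbf 1\{\gen\ge\epsilon\}\le\frac{L^2}2D_{KL}(q\|\bar q)$.
\end{proof}

The tail bound contains Pinsker's inequality for empirical $q$. To see this, let $\bar q\ne q$ have finite divergence from $q$, and take the prior concentrated at $\bar q$, the loss $\ell_\theta=\mathbf 1\{q>\bar q\}$ and $\epsilon=\frac12\|q-\bar q\|_1$. The probability is then $1$, and the bound reads $D_{KL}(q\|\bar q)\ge\frac12\|q-\bar q\|_1^2$. Quoting Pinsker's inequality would therefore amount to quoting this part of the theorem.

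\section{Bound on Expected Risk}\label{sec:risk}

The two bounds together give the main theorem of~\cite{Qi24}, with its constant corrected.

\begin{theorem}[Bound on expected risk]\label{thm:main}
For every $\bar q$,
\[
R_\ell(f_\theta,\bar q)\le\gen+R_\ell(f_\theta,p)
+\sqrt{\E_X\bigl[F(\theta,q_{Y|x})+G(\theta,q_{Y|x})\bigr]\,\E_X\|\ell(f_\theta(x))\|_2^2}.
\]
Moreover, $\Pr(\gen\ge\epsilon)\le L^2C(q)/\epsilon^2$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
By the definitions, $R_\ell(f_\theta,\bar q)\le\gen+R_\ell(f_\theta,q)\le\gen+R_\ell(f_\theta,p)+\fit$. Apply Theorems~\ref{thm:fit} and~\ref{thm:gen}.
\end{proof}

This completes the proof. The next proposition is not part of it, and shows that no strength has been lost in the constant. The formula printed in~\cite[Theorem~4]{Qi24} is the case $\kappa=1/2$.

\begin{proposition}\label{prop:sharp}
Consider the assertion $\Pr(\gen\ge\epsilon)\le\kappa L^2C(q)/\epsilon^2$.
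\begin{enumerate}
\item For every $\kappa<1$, it fails for some prior and sample.
\item For $\kappa=1/2$, it can fail even when the prior is uniform on the simplex.
\end{enumerate}
\end{proposition}

\begin{proof}
In both examples there is a single input, the model $f_\theta(x)=\theta$ ranks the label $y_1$ first, and the loss is the zero-one loss. Thus $L=1$ and $\gen=|q(y_1)-\bar q(y_1)|$.

(1) Take two labels, the prior concentrated at $\bar q=(\frac12+\epsilon,\frac12-\epsilon)$, and a sample containing each label once. Then $\gen=\epsilon$ with probability $1$, whereas
\[
\frac{C(q)}{\epsilon^2}=\frac{-\log(1-4\epsilon^2)}{4\epsilon^2}\longrightarrow1\qquad(\epsilon\to0).
\]

(2) Take $201$ labels, the uniform prior, and $99$ observations, all equal to $y_1$. The posterior is $\mathrm{Dirichlet}(100,1,\dots,1)$, so $U=\bar q(y_1)$ has law $\mathrm{Beta}(100,200)$. Therefore
\[
\E U=\frac13,\qquad \operatorname{Var}U=\frac{2}{9\cdot301},\qquad \E\frac1U=\frac{299}{99}.
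\]
Here $\gen=1-U$ and $D_{KL}(q\|\bar q)=\log(1/U)$. For $\epsilon=3/5$, Chebyshev's inequality gives
\[
\Pr(\gen\ge\epsilon)=\Pr\Bigl(U-\frac13\le\frac1{15}\Bigr)\ge1-\frac{50}{301}>\frac56 .
\]
Jensen's inequality gives $2C(q)\le\log(299/99)<6/5$, so $C(q)/(2\epsilon^2)<5/6$.
\end{proof}

Rescaling the loss in the first example to the values $\pm1$ also shows that, for a loss of both signs, the length $L$ cannot be replaced by $\|\ell_\theta\|_\infty$.

\section{Application to Deep Learning}\label{sec:app}

Networks are commonly trained with cross-entropy, whose supremum can be very large or infinite. Inequality~\eqref{eq:sum} needs only second moments, so it still applies. The resulting estimate is of the weighted Pinsker type studied by Bolley and Villani~\cite{BV}.

\begin{corollary}[Unbounded losses]
Let $V=\frac13\E_q\ell_\theta^2+\frac23\E_{\bar q|q}\E_{\bar q}\ell_\theta^2$. If $V$ and $C(q)$ are finite, then
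\[
\E_{\bar q|q}R_\ell(f_\theta,\bar q)\le2\sqrt{V\,C(q)}+R_\ell(f_\theta,p)+\sqrt{\E_X[F+G]\;\E_X\|\ell(f_\theta(x))\|_2^2}.
\]
\end{corollary}

\begin{proof}
Fix $\lambda>0$. For almost every $\bar q$, inequality~\eqref{eq:sum} applies to $s=\pm\lambda\ell_\theta$. Choose the sign so that $\E_qs-\E_{\bar q}s=\lambda\,\gen$. Averaging over the posterior gives
\[
\E_{\bar q|q}\,\gen\le\frac{2C(q)}\lambda+\frac{\lambda V}2 .
\]
The infimum of the right side over $\lambda$ is $2\sqrt{V\,C(q)}$. Now average $R_\ell(f_\theta,\bar q)\le\gen+R_\ell(f_\theta,p)+\fit$ and apply Theorem~\ref{thm:fit}, whose proof does not use boundedness.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Qi's bound on the expected risk rests on two pointwise facts, the identity~\eqref{eq:FG} and the inequality~\eqref{eq:point}. Summing the latter replaces Pinsker's inequality, its proof, and the transfer from total variation to the loss. The resulting tail bound $L^2C(q)/\epsilon^2$ holds for every prior, and its constant is the best possible.

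\begin{thebibliography}{99}

\bibitem{Qi24} Qi, B.: Error bounds of supervised classification from information-theoretic perspective. arXiv:2406.04567 (2024)

\bibitem{RZ} Russo, D., Zou, J.: Controlling bias in adaptive data analysis using information theory. In: International Conference on Artificial Intelligence and Statistics (2016)

\bibitem{XR} Xu, A., Raginsky, M.: Information-theoretic analysis of generalization capability of learning algorithms. arXiv:1705.07809 (2017)

\bibitem{Qi26} Qi, B.: Conjugate learning theory: uncovering the mechanisms of trainability and generalization in deep neural networks. arXiv:2602.16177 (2026)

\bibitem{Csi} Csisz\'ar, I.: Information-type measures of difference of probability distributions and indirect observations. Studia Sci. Math. Hungar. \textbf{2}, 299--318 (1967)

\bibitem{Kul} Kullback, S.: A lower bound for discrimination information in terms of variation. IEEE Trans. Inf. Theory \textbf{13}, 126--127 (1967)

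\bibitem{Kem} Kemperman, J.H.B.: On the optimum rate of transmitting information. Ann. Math. Statist. \textbf{40}, 2156--2177 (1969)

\bibitem{CT} Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{Tsy} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

\bibitem{NS} Nishiyama, T., Sason, I.: On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. Entropy \textbf{22}(5), 563 (2020)

\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)

\bibitem{Del} Delyon, B.: Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab. \textbf{14}, 752--779 (2009)

\bibitem{AH} Agrawal, R., Horel, T.: Optimal bounds between $f$-divergences and integral probability metrics. arXiv:2006.05973 (2020)

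\bibitem{BV} Bolley, F., Villani, C.: Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. Ann. Fac. Sci. Toulouse Math. \textbf{14}, 331--352 (2005)

\end{thebibliography}

\end{document}
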